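\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Condensation and the limits of maximum entropy inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When all distributions on $N$ states that satisfy $\C$ linear constraints are equally likely, their centroid has the least expected squared error. I determine how two practical estimates compare with it in Landy's model of Gaussian random constraints. The results hold as $N\to\infty$, for $\C=N^{\gamma+o(1)}$ with $0\le\gamma<1$, and for constraint strengths up to any fixed fraction of the solvability threshold. The saddle point estimate is asymptotically optimal throughout this range. The maximum entropy solution is asymptotically optimal on one side of an explicit critical line. On the other side the centroid condenses, and the error of maximum entropy is too large by a power of $N$, which I compute. For $\gamma\le1/2$, the line is crossed when the largest maximum entropy probability passes $e/N$.
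\end{abstract}

\maketitle

An experiment that cannot resolve the individual probabilities of a system with many states can often still measure some averages. The customary way to supply what is missing is to maximize the entropy \cite{Jay}, as is done for populations of neurons \cite{Sch}. Landy \cite{Lan} proposed a way to grade this choice: regard all distributions consistent with the data as equally likely, and compare with their centroid, which minimizes the expected squared error. He approximated the centroid by a saddle point and studied Gaussian random constraints. For weak constraints, a formal expansion showed agreement with maximum entropy. Where the expansion fails, numerical evidence suggested a discrepancy comparable to the width of the solution set. This left open whether the saddle point can be trusted for many or strong constraints, and where and how badly maximum entropy fails. Here I answer both questions for that model, with up to $N^{1-\eta}$ constraints for any fixed $\eta>0$.

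The saddle point is known elsewhere as the analytic center, and as the empirical likelihood distribution \cite{Owe}. Its relation to the centroid is familiar when the number of constraints is fixed \cite{Par,Gam}, as is its tendency to put anomalous weight on a few states \cite{Gam,Gho}. Barvinok and Hartigan \cite{BH} used it to find the volume of the solution set when no state is too influential. Barvinok and Rudelson \cite{BR} treated arbitrary constraints, to within a factor $e^{O(\C)}$ in volume. Closest in spirit is the replica calculation of Obuchi, Cocco and Monasson \cite{OCM}, which predicts transitions when random observables are measured on a hidden target. The main new task here is to control a condensate containing a growing number of states, to an accuracy finer than the fluctuations of the solution set.

The setting is as follows. A distribution $p$ on $N$ states satisfies
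\begin{equation}\label{model}
\sum_i p_i=1,\qquad \sum_i p_if_{ji}=1,\quad j=1,\dots,\C,
\end{equation}
where $\C\ge1$ and the $f_{ji}$ are independent centered Gaussians of variance $\sigma^2$. Brackets denote the uniform average over the set $\mathcal S$ of nonnegative solutions, with the $f_{ji}$ held fixed. The centroid is $p^c=\langle p^*\rangle$, and the expected error of an estimate $p$ is
\begin{equation}\label{risk}
R(p)=\langle|p^*-p|^2\rangle=R(p^c)+|p-p^c|^2 .
\end{equation}
The saddle point estimate $p^{c,1}$ maximizes $\sum_i\log p_i$ over $\mathcal S$, and $p^{ME}$ maximizes $-\sum_ip_i\log p_i$. I measure the strength of the constraints by $t=\sqrt\C/\sigma$, and let $N\to\infty$ with
\begin{equation}\label{limits}
\frac{\log\C}{\log N}\to\gamma\in[0,1),\qquad
\frac{\sigma^2}{2\C\log N}\to\theta\in[0,\infty],\qquad
\frac t{t_*}\to\tau,\quad t_*\equiv\sqrt{2(1-\gamma)\log N}.
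\end{equation}
Limits of random quantities are in probability, and ``whp'' means with probability tending to one.

\begin{theorem}
If $\tau>1$, then $\mathcal S$ is empty whp. If $\tau<1$, then whp it contains a strictly positive distribution, and
\begin{equation}\label{main1}
R(p^c)=N^{-1+o(1)},\qquad
\frac{R(p^{c,1})}{R(p^c)}\le1+N^{-(1-\gamma)/6+o(1)} .
\end{equation}
In this case there is a set $T$ of $O(\C\log N)$ states such that
\begin{equation}\label{main2}
\sum_{i\in T}p_i^c\to\tau,\qquad
N\sum_{i\notin T}\Big(p_i^c-\frac{1-\tau}N\Big)^2\to0 .
\end{equation}
\end{theorem}

\begin{theorem}
Let $\tau<1$ and $\theta_c=\min\{1,2-2\gamma\}$. Then
\begin{equation}\label{main3}
\frac{R(p^{ME})}{R(p^c)}=
\begin{cases}1+o(1),&\theta>\theta_c,\\ N^{\rho+o(1)},&\theta<\theta_c,\end{cases}
\qquad \rho=\min\{1-\gamma,\;2-2\gamma-\theta\}.
\end{equation}
Moreover, $\log(N\max_ip_i^{ME})\to\theta^{-1/2}$ for every $\theta\in[0,\infty]$.
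\end{theorem}

The transition thus occurs at $\sigma^2\sim2\theta_c\,\C\log N$. For fixed $\C$, the error ratio jumps there from $1$ to $N^{1-o(1)}$. The exponent jumps by $1-2\gamma$ when $\gamma<1/2$, and is continuous when $\gamma\ge1/2$. The solvability threshold $t_*$ is the classical scale of a Gaussian polytope \cite{Glu}. I include it to show that the theorems cover essentially all feasible strengths.

To set up the proofs, rotate the constraints (\ref{model}) into $g\cdot p=t$ and $Gp=0$. The rows $g$ and $G$ together form a standard Gaussian $\C\times N$ matrix $\Xi$, with columns $\xi_i$. Put $m=\C+1$ and $\ell=\log N$. In the variable $x=Np$, the solution set is
\[
P=\{x\ge0:Ax=b\},\qquad b=N(1,t,0,\dots,0),
\]
where $A$ has columns $a_i=(1,\xi_i)$. Write $c=Np^c$, $z=Np^{c,1}$ and $Z=\operatorname{diag}(z)$. The saddle point conditions say that $1/z$ lies in the row space of $A$.

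Functions and quotients of vectors act componentwise. The norms $|v|$ and $|v|_1$ are the Euclidean norm and the sum of absolute values, and $v_B$ is $v$ with its entries outside $B$ set to zero. The positive constants $K$ (large) and $\kappa$ (small) do not depend on $N$, and may change from line to line. Finally, $X\lesssim Y$ means that $X\le N^\eta Y$ whp for every fixed $\eta>0$.

I begin with the partition function. It shows that the exact centroid obeys the saddle point conditions, up to deficits whose sum is $m$. The nonnegativity of the deficits is a case of the cone volume inequality of Henk and Linke \cite{HL}.

\begin{lemma}\label{exact}
Suppose that $A$ has rank $m$ and $P$ contains a strictly positive point. There is a vector $r=A^T\lambda\ge0$ for which $\epsilon_i=1-r_ic_i$ satisfies $\epsilon_i\ge0$ and $\sum_i\epsilon_i=m$. For $x$ uniform on $P$,
\begin{equation}\label{tail}
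\Pr(x\ge v)\le e^{-r\cdot v}\qquad\text{for all }v\ge0 .
\end{equation}
\end{lemma}

\pf Let $\mathcal Z(b)$ be the volume of $P$. It is homogeneous of degree $N-m$, positive near $b$, and log-concave by the Brunn--Minkowski inequality. Let $\lambda$ be a supergradient of $\log\mathcal Z$ at $b$. Homogeneity gives $r\cdot c=\lambda\cdot b=N-m$. Translation gives $\mathcal Z(b+a_i)\ge\mathcal Z(b)$, so that $r_i\ge0$. It also gives $\Pr(x\ge v)=\mathcal Z(b-Av)/\mathcal Z(b)$, which implies (\ref{tail}). Integrating the tail of $x_i$ yields $r_ic_i\le1$. \done

I will use three standard facts about a standard Gaussian $k\times N$ matrix $\Gamma$. For a bounded set $\mathcal T$, let $W(\mathcal T)=\mathbb E\sup_{u\in\mathcal T}|g\cdot u|$. First \cite{Lia}, with probability at least $1-2e^{-y^2}$,
\begin{equation}\label{dev}
\sup_{u\in\mathcal T}\big||\Gamma u|-\sqrt k|u|\big|\le K\Big(W(\mathcal T)+y\sup_{u\in\mathcal T}|u|\Big).
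\end{equation}
Second \cite{Gor}, if $\mathcal T$ consists of unit vectors, then with probability at least $1-e^{-y^2/2}$,
\begin{equation}\label{gordon}
\inf_{u\in\mathcal T}|\Gamma u|\ge\sqrt{k-1}-W(\mathcal T)-y .
\end{equation}
The third is the relative deviation bound of Vapnik and Chervonenkis \cite{Bou}, which for half-spaces is statement (c) below.

\begin{lemma}\label{typical}
With probability $1-O(N^{-10})$, the following hold.

(a) $\|AA^T-NI\|\le K\sqrt{Nm\ell}$, $\max_i|g_i|\le K\sqrt\ell$, and $\sum_ig_i^4\le KN$.

(b) $\big||Av|-\sqrt m|v|\big|\le K\sqrt\ell\,|v|_1$ for every $v$.

(c) For every half-space of $\mathbb R^\C$, the number $n$ of points $\xi_i$ in it and its expectation $\bar n$ satisfy $n\le2\bar n+K_0m\ell$ and $\bar n\le2n+K_0m\ell$, with $K_0$ a constant.

(d) There are distributions $p^0,p^\pm$ in $\ker G$ with $\max_i|Np^0_i-1|=o(1)$, $|g\cdot p^0|\le1/\ell$, and $\pm g\cdot p^\pm\ge(1-o(1))t_*$.
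\end{lemma}

\pf Part (a) follows from Gaussian concentration and from (\ref{dev}) applied to $\Xi^T$ and the unit sphere. Part (b) is (\ref{dev}) for $\Xi$ and $\{|v|_1\le1\}$.

For (d), let $B$ be any set of at least $m\ell^3$ states, chosen independently of $G$. By rotation invariance, the projection of $\one_B$ onto $\mathbb R^B\cap\ker G$ is $a\one_B+\sqrt{a(1-a)|B|}\,u$, where $u$ is a uniform unit vector of $\mathbb R^B$ orthogonal to $\one_B$. With the stated probability, $1-a\le Km\ell/|B|$ and $\max_i|u_i|\le K\sqrt{\ell/|B|}$. After normalization,
\begin{equation}\label{flat}
\ker G\text{ contains a distribution supported on }B,\text{ with all entries there }(1+o(1))/|B| .
\end{equation}
Take for $B$ all states, and then the $\lceil m\ell^3\rceil$ states with the largest or the smallest $g_i$. On these last two sets, $|g_i|\ge(1-o(1))t_*$ by the binomial tail bound. \done

I call $A$ \emph{typical} if (a)--(d) hold. By (b), any $n$ columns of a typical $A$ have operator norm at most $\sqrt m+K\sqrt{n\ell}$. Hence, by (a),
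\begin{equation}\label{delete}
\text{deleting }O(N^{1-\kappa})\text{ columns leaves all }m\text{ singular values of }A\text{ between }\sqrt N/2\text{ and }2\sqrt N .
\end{equation}
If $P$ is nonempty, then $t\le\max_i g_i$, and (b) gives
\begin{equation}\label{diam}
|x|\le KN\sqrt{\ell/m}\qquad(x\in P).
\end{equation}
For fixed $\eta>0$, Markov's inequality shows that whp at most $mN^{-\kappa}$ of the $g_i$ exceed $(1+\eta)t_*$. By (\ref{diam}), these contribute at most $N^{1-\kappa}$ to $g\cdot x$. Letting $\eta$ decrease slowly, I obtain whp
\begin{equation}\label{cap}
g\cdot x_B\le(1+o(1))\,t_*|x_B|_1+o(N/\ell)\qquad\text{for all }x\in P\text{ and all }B .
\end{equation}
This shows that $P$ is empty when $\tau>1$. From now on, $\tau<1$. Mixing $p^0$ with $p^+$ or $p^-$ then gives a point $x^\circ\in P$ whose entries are all at least $1-\tau-o(1)$.

The centroid and the saddle point have the same coarse structure. Call $(x,r)$ \emph{balanced} if $x\in P$ is strictly positive, $r\ge0$ lies in the row space of $A$, and the deficits $\epsilon_i=1-r_ix_i$ are nonnegative with sum at most $m$. The pair in Lemma \ref{exact} is balanced, and so is $(z,1/z)$. Write $r_i=\alpha-\nu\cdot\xi_i$. With $\bar\Phi$ the standard Gaussian tail, define $u_0$ by $N\bar\Phi(u_0)=K_0m\ell$, so that $u_0=(1+o(1))t_*$.

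\begin{lemma}\label{bulk}
For typical $A$, every balanced pair has $1-o(1)\le\alpha\le(1-\tau)^{-1}+o(1)$ and $|\nu|\le\alpha/u_0$. There is a set $T$ of at most $Km\ell$ states, outside which $\epsilon_i\le1/2$ and $r_i\ge\alpha/\ell$, such that
\begin{equation}\label{fluid}
|\alpha x_{T^c}-\one|\le(1+o(1))\sqrt N/t_* .
\end{equation}
Both $x_i$ and $r_i$ lie in $[\kappa,K]$ on a set, called the bulk, that omits at most $N^{1-\kappa}$ states.
\end{lemma}

\pf No $\xi_i$ lies in $\{\nu\cdot\xi>\alpha\}$, and $r\ne0$. So (c) gives $\alpha>0$ and $|\nu|\le\alpha/u_0$. Put $\phi_i=\nu\cdot\xi_i/\alpha$. Then $\alpha x_i=(1-\epsilon_i)/(1-\phi_i)$, and $|\phi|\le(1+o(1))\sqrt N/t_*$ by (a).

Let $T$ consist of the states with $\phi_i>1-1/\ell$ or $\epsilon_i>1/2$. Since $\bar\Phi(u_0-u_0/\ell)\le K\bar\Phi(u_0)$, part (c) gives $|T|\le Km\ell$. For fixed $\eta\le1/2$, it also shows that at most $N^{1-\kappa}$ states have $|\phi_i|>\eta$. On these states and on $T$, the entries of $\alpha x_{T^c}-\one$ are at most $\ell$ in absolute value. Elsewhere they are at most $(1+2\eta)(|\phi_i|+\epsilon_i)$. This proves (\ref{fluid}), and summing its entries gives $\alpha\ge1-o(1)$. The upper bound on $\alpha$ follows from $r\cdot x^\circ=r\cdot x\le N$ and $\sum_ir_i=(1+o(1))\alpha N$. The bulk is $\{i\notin T:|\phi_i|\le1/2\}$. \done

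Let $\mu=|x_T|_1/N$ be the mass of the condensate $T$. By (\ref{fluid}), $\alpha(1-\mu)=1+o(1)$, so that $\mu\le\tau+o(1)$. By (\ref{fluid}) and (a), $g\cdot x_{T^c}\le(1+o(1))N/t_*$. Together with (\ref{cap}), this gives
\begin{equation}\label{mass}
t\le(1+o(1))\big(t_*\mu+1/t_*\big).
\end{equation}
Thus $\mu\to\tau$, and (\ref{main2}) follows.

The next two lemmas use the cavity method, in the leave-one-out form of Ref.~\cite{ElK}. The first covers any estimate that responds regularly to its Lagrange multipliers.

\begin{lemma}\label{response}
Suppose that $\theta>0$. Fix a function $\Psi$ with $\Psi(0)=\Psi'(0)=1$, whose derivative is Lipschitz and lies between two positive constants. The unique $y=A^T\lambda$ with $A\Psi(y)=b$ satisfies $\max_i|y_i-tg_i|\to0$.
\end{lemma}

\pf By (\ref{delete}), the map $\lambda\mapsto A\Psi(A^T\lambda)$ is the gradient of a $\kappa N$-strongly convex function, also after a column is deleted. A residual of norm $e$ in the equation thus means an error at most $Ke/N$ in $\lambda$. Let $\lambda^{(i)}$ be the solution with column $i$ deleted, and put $\lambda^0=(0,t,0,\dots,0)$.

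Here $t\le K/\sqrt\ell$ and $\Psi(tg_i)=1+tg_i+O(t^2g_i^2)$. By (a), the residual of $\lambda^0$ is at most $KN/\ell$, so $|\lambda^{(i)}-\lambda^0|\le K/\ell$. Since $a_i$ is independent of $\lambda^{(i)}$, whp $|a_i\cdot\lambda^{(i)}-tg_i|\le K/\sqrt\ell$ for all $i$. The residual of $\lambda^{(i)}$ in the full equation is then at most $K|a_i|$. Hence $|a_i\cdot(\lambda-\lambda^{(i)})|\le K|a_i|^2/N\le Km\ell/N$. \done

The second shows that few states lie on the border of the condensate. Define
\begin{equation}
s=\sqrt{N/m},\qquad\delta=\frac{1-\gamma}{12},\qquad
H=\{i:z_i\ge sN^\delta\},\qquad M=\{i:sN^{-2\delta}\le z_i\le sN^{2\delta}\}.
\end{equation}
Then $s=N^{6\delta+o(1)}$. By Lemma \ref{bulk}, $|H|\le Km\ell$, and $H$ is disjoint from the bulk of $z$.

\begin{lemma}\label{border}
One has $|M|\lesssim mN^{-4\delta}$, and whp $|z_{H^c}|^2\le KN$.
\end{lemma}

\pf Let $z^{(i)}$ and $\lambda^{(i)}$ be the saddle point and its multipliers when state $i$ is deleted and $b$ is unchanged. Whp the full system and all $N$ reduced systems are typical. Up to a scale factor $N/(N-1)$, Lemma \ref{bulk} applies to each. Put $\Delta=\lambda-\lambda^{(i)}$, where $1/z=A^T\lambda$. Subtracting the constraints and using (\ref{delete}) on the common bulk,
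\[
z_i\,a_i\cdot\Delta=\sum_{j\ne i}z_jz^{(i)}_j(a_j\cdot\Delta)^2\ge\kappa N|\Delta|^2 .
\]
So $|a_i\cdot\Delta|\le Kz_im\ell/N$. It follows that $i\in M$ forces $|a_i\cdot\lambda^{(i)}|\le\omega\equiv K\ell N^{2\delta}/s$.

Given a typical reduced system, $a_i\cdot\lambda^{(i)}$ is distributed as $\alpha(1-\xi/u)$, with $\xi$ standard Gaussian, $\alpha\ge1/2$ and $u\ge u_0$. The probability that its absolute value is at most $\omega$ is bounded by
\[
K\omega\sup_{u\ge u_0}u\,e^{-u^2(1-2\omega)^2/2}\le K\omega u_0^2\bar\Phi(u_0)\le K\omega m\ell^2/N .
\]
Markov's inequality gives the first claim. For the second, (\ref{fluid}) gives $|z_{H^c}|^2\le KN+|T|s^2N^{-4\delta}+|M|s^2N^{2\delta}$. \done

I now turn to the main difficulty. The number of states in $H$ can be close to the number of constraints, and $H$ is selected by $A$ itself. I must exclude motions within the condensate that barely affect $Ax$. The first step concerns the covariance of the Gaussian fluctuations about the saddle point,
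\[
\Sigma=Z(I-\Pi)Z,
\]
where $\Pi$ is the orthogonal projection onto the row space of $AZ$. It satisfies
\begin{equation}\label{var}
h^T\Sigma h=\max_{v\in\ker A}\big(2h\cdot v-|v/z|^2\big),\qquad
|v|^2\le\|\Sigma\|\,|v/z|^2\quad(v\in\ker A).
\end{equation}
By (\ref{delete}), every $y\in\mathbb R^m$ equals $Av$ for some $v$ supported on the bulk, with $|v|+|v/z|\le K|y|/\sqrt N$. In particular, any $v$ supported on $H$ can be extended on the bulk to a vector $\bar v$ with
\begin{equation}\label{extend}
\bar v\in\ker A,\qquad \bar v_H=v,\qquad N|\bar v/z|^2\le mN^{-2\delta}|v|^2+K|Av|^2 .
\end{equation}

\begin{lemma}\label{trace}
If $t\ge1/\ell$, then $\tr\Sigma\lesssim N$.
\end{lemma}

\pf Suppose first that $A$ is typical. Write $1/z_i=\alpha-\nu\cdot\xi_i$, and let $\beta$ be the first component of $\nu$. Multiplying by $z_i$ and summing gives $\beta t=\alpha-1$. Since $g\cdot(z-\one)\ge tN/2$, one has $|z-\one|_1\ge\kappa tN/\sqrt\ell$. Therefore
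\[
N(\alpha-1)+O(\sqrt{Nm\ell})=\sum_i\Big(\frac1{z_i}+z_i-2\Big)\ge\sum_i(1-z_i)_+^2\ge\frac{|z-\one|_1^2}{4N},
\]
and so $\beta\ge\kappa/\ell^2$.

Now vary $g$, with $G$ and $t$ fixed. Let $e_2\in\mathbb R^m$ be the unit vector indexing the row $g$. Differentiating $1/z=A^T\lambda$ and $Az=b$ gives
\[
dz=\beta\,\Sigma\,dg-(z\cdot dg)\,y,\qquad y=Z^2A^T(AZ^2A^T)^{-1}e_2 .
\]
Choose $v$ on the bulk with $Av=e_2$, as above. Then $y=v-Z(I-\Pi)(v/z)$, so that $|y|\le K(1+\sqrt{\tr\Sigma})/\sqrt N$. As $|z|\le N$,
\begin{equation}\label{div}
\operatorname{div}_gz=\beta\tr\Sigma-z\cdot y\ge\kappa\ell^{-2}\tr\Sigma-KN\ell^2 .
\end{equation}

Let $\mathcal G$ be the set of $g$ for which $A$ is typical. Properties (a)--(d) persist, with larger constants, within distance $1/N$ of $\mathcal G$. For (c), this is because shifting a half-space by $1/N$ changes $\bar n$ by less than one. Hence $z$ is smooth and (\ref{div}) holds on the compact support of $\chi(g)=(1-N\operatorname{dist}(g,\mathcal G))_+$. Gaussian integration by parts in $g$ gives
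\[
\mathbb E[\chi\operatorname{div}_gz]=\mathbb E[\chi\,g\cdot z]-\mathbb E[\nabla\chi\cdot z]\le Nt+N^2\Pr(g\notin\mathcal G).
\]
Thus $\mathbb E[\chi\tr\Sigma]\le KN\ell^4$. Since $\chi=1$ whp, Markov's inequality completes the proof. \done

The second step shows that conditioning on $z$ leaves most of $A$ nearly Gaussian. It is a change of variables of Kac--Rice type \cite{Adl}. Let $k=\C-2$, and let $Q$ be the orthogonal projection onto $z^\perp$.

\begin{lemma}\label{cond}
Let $k\ge1$. Apart from an event of probability $o(1)$, and after rotating the Gaussian rows and rescaling them by $1+O(N^{-3})$, the matrix $A$ may be taken to consist of three rows followed by a block $\Gamma Q$, with the following property. Conditionally on $z$ and the three rows, an event that has probability at most $N^{-10}$ for a standard Gaussian $k\times N$ matrix has probability at most $N^{-4}$ for $\Gamma$.
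\end{lemma}

\pf Replace $b$ by $N\zeta_0(1,t\zeta_1u)$. Here $\zeta_0,\zeta_1$ are uniform on $[1,1+N^{-3}]$, $u$ is a uniform unit vector, and all three are independent of each other and of $\Xi$. The factor $\zeta_0$ only rescales $z$, and $u$ is removed by a rotation. The factor $\zeta_1$ amounts to dividing $\Xi$ by $\zeta_1$, which changes its law by $O(N^{-2})$ in total variation. So it suffices to treat this model, in which $b$ has a density $\pi$ on $\mathbb R^m$.

For fixed $A$ of full rank, $\lambda\mapsto A(1/A^T\lambda)$ is a diffeomorphism from $\{A^T\lambda>0\}$ onto the set of strictly feasible $b$. Its Jacobian has absolute value $\det(AZ^2A^T)$. On $\{A^T\lambda>0\}$, the joint density of $(\Xi,\lambda)$ is therefore the Gaussian density of $\Xi$ times $\pi(Az)\det(AZ^2A^T)$.

Condition on $\lambda=(\alpha,-\nu)$ and on $\nu^T\Xi$, which determine $z$. Then condition on $y=\Xi z$, and finally on $y^T\Xi$. The $k$ rows in directions orthogonal to $\nu$ and $y$ annihilate $z$. Under the Gaussian density alone, they have the form $\Gamma Q$ with $\Gamma$ standard Gaussian. The factor $\pi(Az)$ is now constant. The Gram determinant $\det(AZ^2A^T)$ is a constant times $\det(\Gamma\Theta\Gamma^T)$, for a fixed positive semidefinite $\Theta$.

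Diagonalize $\Theta$. By the Cauchy--Binet formula, this determinant is a nonnegative combination of squared $k\times k$ Gaussian determinants. Each of these is distributed as $\chi_1^2\chi_2^2\cdots\chi_k^2$, with independent factors. The ratio of its $L^2$ norm to its mean is $\sqrt{(k+1)(k+2)/2}\le N$. By the triangle inequality, the conditional density of $\Gamma$ relative to the Gaussian law has $L^2$ norm at most $N$. The claim follows from the Cauchy--Schwarz inequality. \done

Together, these steps show that the condensate is rigid.

\begin{lemma}\label{rigid}
Simultaneously for all $v\in\mathbb R^N$,
\begin{equation}\label{nsp}
\sqrt m\,|v|\lesssim\mathcal N(v)\equiv|Av|+|v_{H^c}|_1 .
\end{equation}
\end{lemma}

\pf If $|z|^2\le N^{1+\delta}$, then $|H|\le mN^{-\delta}$. In that case (\ref{nsp}) follows from (b) and $|v_H|_1\le\sqrt{|H|}\,|v|$. This covers $t<1/\ell$, where Lemma \ref{response}, with $\Psi(y)=1/(1-y)$ near zero, gives $z_i=1+o(1)$. So assume that $t\ge1/\ell$ and $|z|^2>N^{1+\delta}$.

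If $\gamma=0$, then $m\lesssim1$. Equations (\ref{var}) and (\ref{extend}) with Lemma \ref{trace} give $|v_H|\lesssim|Av_H|$. This implies (\ref{nsp}), because $|Av_{H^c}|\lesssim|v_{H^c}|_1$.

Now let $\gamma>0$. Fix $0<\eta<\min\{\delta,\gamma/4\}$, put $q=\lceil mN^{-\eta}\rceil$, and use Lemma \ref{cond}. I claim that whp $|H|\le k-q+3$. Otherwise, choose a subspace $E\subset\mathbb R^H$ of dimension $k-q$, orthogonal to $z$ and to the three fixed rows, and depending only on these. On $E$, the matrix $A$ acts as a $k\times(k-q)$ matrix $\Gamma_E$. Whp,
\[
|\Gamma_Ev|\ge\frac q{4\sqrt k}|v|\quad(v\in E),\qquad \tr(\Gamma_E^T\Gamma_E)^{-1}\ge\frac{k-q}{2q}.
\]
Indeed, for a standard Gaussian matrix these fail with probability below $N^{-10}$. The first is (\ref{gordon}), and the second holds because each diagonal entry of the inverse is distributed as $1/\chi^2_{q+1}$. The first bound and (\ref{extend}) give $N|\bar v/z|^2\le K|\Gamma_Ev|^2$ on $E$. By (\ref{var}), $h^T\Sigma h\ge\kappa N\,h^T(\Gamma_E^T\Gamma_E)^{-1}h$ for $h\in E$. Hence $\tr\Sigma\ge\kappa N^{1+\eta}$, which Lemma \ref{trace} excludes whp. This proves the claim.

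The span $V$ of $\mathbb R^H$ and $z$ thus has dimension at most $k-q+4$. Put $\varrho=q/(16\sqrt{k\ell})$, and let $\mathcal T$ be the set of unit vectors in $V+\{v:|v|_1\le\varrho\}$. Splitting each vector along $V$ and $V^\perp$ shows that $W(\mathcal T)\le\sqrt{\dim V}+2\varrho\sqrt\ell$. By (\ref{gordon}) and Lemma \ref{cond}, whp $|\Gamma u|\ge q/(4\sqrt k)$ on $\mathcal T$. For any $v$, the vector $u=Qv$ lies in $V+v_{H^c}$. So either $|v_{H^c}|_1\ge\varrho|u|$, or $|\Gamma Qv|\ge q|u|/(4\sqrt k)$. Since $\eta$ is arbitrarily small,
\begin{equation}\label{perp}
\sqrt m\,|Qv|\lesssim\mathcal N(v).
\end{equation}

It remains to control $\zeta$ in $v=\zeta z+Qv$. Positivity gives $|z_H|_1\le|Az_H|$, so (b) yields $\sqrt m|z_H|\le K\sqrt\ell\,|Az_H|$. Apply (b) and (\ref{perp}) to the identity $\zeta Az_H=Av-Av_{H^c}-A(Qv)_H$. The result is
\[
\sqrt m\,|\zeta|\,|z_H|\lesssim\mathcal N(v)+\sqrt m\,|\zeta|\,|z_{H^c}| .
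\]
By Lemma \ref{border}, $|z_{H^c}|\le KN^{-\delta/2}|z|$. Hence $\sqrt m|\zeta||z|\lesssim\mathcal N(v)$. \done

I can now bound the distance between the centroid and the saddle point. Take $r$ and $\epsilon$ from Lemma \ref{exact}, and put
\[
v=c-z\in\ker A,\qquad d=1/z-r=A^T\Delta,\qquad y_i=c_i/z_i .
\]
Then $v\cdot d=0$ and $v_id_i=(y_i-1)(y_i-1+\epsilon_i)/y_i$. Let $D_i=(v_id_i)_+$ and $D=\sum_iD_i$, which is also the sum of the negative parts. A term is negative only if $1-\epsilon_i<y_i<1$, and then
\begin{equation}\label{neg}
|v_i|\le\epsilon_iz_i,\qquad0<d_i\le1/z_i .
\end{equation}
In particular, $D\le m$. Considering also the cases $y_i\ge1$ and $y_i\le1-\epsilon_i$, one finds for every $i$ that
\begin{equation}\label{point}
|v_i|\le\epsilon_iz_i+\sqrt{c_iz_iD_i},\qquad|v_i|\le z_i(1+D_i).
\end{equation}
On the common bulk of $c$ and $z$, this gives $|d_i|\le K(\epsilon_i+\sqrt{D_i})$. By (\ref{delete}), $|\Delta|\le K/s$. By (b), $A$ maps any vector dominated by $\epsilon$ to one of norm at most $Km\sqrt\ell$. Hence $\sum_i\epsilon_i|d_i|\lesssim m/s$.

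Put $X=|v|/\sqrt N$. Sum the negative parts separately over the states with $z_i<sN^{-2\delta}$, over $M$, and over the at most $Km\ell$ states with $z_i>sN^{2\delta}$. By (\ref{neg}) and Lemma \ref{border},
\begin{equation}\label{D}
D\le sN^{-2\delta}\sum_i\epsilon_i|d_i|+|M|+\frac{K\sqrt{m\ell}\,|v|}{sN^{2\delta}}\lesssim mN^{-2\delta}(1+X).
\end{equation}
Let $U$ be the union of the sets $T$ belonging to $c$ and $z$. Outside $U$, both vectors have entries at most $2\ell$. So (\ref{point}) gives
\[
|v_{U^c}|\lesssim\sqrt m,\qquad|Av_U|=|Av_{U^c}|\lesssim m+\sqrt{ND},\qquad
|v_{U\setminus H}|_1\le sN^{-2\delta}(|U|+D)+sN^\delta(|M|+D).
\]
Apply (\ref{nsp}) to $v_U$, divide by $\sqrt{mN}=ms$, and insert (\ref{D}). This yields $X\lesssim N^{-\delta}(1+X)$, and therefore
\begin{equation}\label{bias}
|c-z|^2\lesssim N^{1-2\delta}.
\end{equation}

The width of the solution set also follows from rigidity. Let $T$ be the set belonging to $c$, and let $v=x-c$ with $x$ uniform on $P$. For $i\notin T$, one has $r_ic_i\ge1/2$. Then (\ref{tail}) gives $\Pr(x_i<c_i/2)\ge1/5$ and $\langle x_i^2\rangle\le8c_i^2$. By (\ref{fluid}),
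\begin{equation}\label{outside}
\kappa N\le\langle|v_{T^c}|^2\rangle\le KN .
\end{equation}
Next, for $h\ge0$, write $e^{h_ix_i}=1+\int_0^{x_i}h_ie^{h_iy}dy$, expand the product over $i$, and use (\ref{tail}). For $h_i=\zeta_ir_i$ with $0\le\zeta_i\le1/2$, this gives $\langle e^{h\cdot x}\rangle\le\prod_i(1-\zeta_i)^{-1}$, and so $\log\langle e^{h\cdot v}\rangle\le\sum_i(\zeta_i\epsilon_i+\zeta_i^2)$. Since $r\cdot v=0$, adding $r/s$ to $h$ does not change $h\cdot v$. Consequently,
\begin{equation}\label{mgf}
\log\langle e^{h\cdot v}\rangle\le5m\qquad\text{whenever }|h_i|\le r_i/s\text{ for all }i .
\end{equation}

Take a $1/2$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points $\lambda$. By (b), the $m$ largest entries of $(A^T\lambda)_{T^c}$ in absolute value have norm at most $K\sqrt{m\ell}$. The others are each at most $K\sqrt\ell\le K\ell^{3/2}r_i$. Bound the contribution of the former to $\lambda\cdot Av_{T^c}$ by (\ref{outside}). Bound the average of the largest contribution of the latter, over the net, by (\ref{mgf}). This gives
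\[
\langle|Av_T|\rangle=\langle|Av_{T^c}|\rangle\le K\sqrt{m\ell N}+K\ell^{3/2}sm\lesssim\sqrt{mN}.
\]
Lemma \ref{border} and (\ref{bias}) also give $\langle|v_{T\setminus H}|_1\rangle\le2\sqrt{|T|}\,|c_{H^c}|\lesssim\sqrt{mN}$. By (\ref{nsp}), $\langle|v_T|\rangle\lesssim\sqrt N$. Borell's lemma \cite{Bor} states that, under a log-concave law, the second moment of a seminorm is at most a universal constant times its squared mean. Hence $\kappa N\le N^2R(p^c)\lesssim N$. With (\ref{risk}) and (\ref{bias}), this proves (\ref{main1}) and completes the proof of Theorem 1.

It remains to compare with maximum entropy. I first take $\theta>0$, so that the $tg_i$ are whp bounded by a constant. In Lemma \ref{response}, let $\Psi$ be the exponential on a sufficiently large interval, continued linearly. The resulting point is feasible and its logarithm is in the row space of $A$, so it is the maximum entropy solution. Thus, uniformly in $i$,
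\begin{equation}\label{ME}
Np_i^{ME}=e^{tg_i+o(1)},\qquad\text{and hence}\qquad|Np^{ME}-\one|^2=o(N).
\end{equation}
In particular, $\log(N\max_ip_i^{ME})\to\theta^{-1/2}$. In view of (\ref{bias}) and the bounds on $R(p^c)$, equation (\ref{main3}) will follow from
\begin{equation}\label{goal}
|z-\one|^2=o(N)\quad(\theta>\theta_c),\qquad|z|^2=N^{1+\rho+o(1)}\quad(\theta<\theta_c).
\end{equation}

Fix a small $\eta>0$. Apply Lemma \ref{response} again, now with $\Psi(y)=1/(1-y)$ on $[-K,1-\eta]$, continued linearly. This gives a point $\tilde x=\Psi(y)\in P$ whose entries lie between positive constants, with $|\tilde x-\one|^2=o(N)$. Put $B_\pm=\{i:tg_i\ge1\pm2\eta\}$. The vector $e=1/\tilde x-(\one-y)$ is bounded and supported on $B_-$. One has
\begin{equation}\label{counts}
|B_\pm|=N^{1-\theta(1\pm2\eta)^2+o(1)}
\end{equation}
when the exponent is positive, and $B_\pm$ is whp empty when it is negative. I choose $\eta$ so that neither exponent vanishes.

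Write $u=z-\tilde x\in\ker A$ and $\one-y-1/z=A^T\Delta$. Since $1/\tilde x-1/z=e+A^T\Delta$,
\begin{equation}\label{F}
F\equiv\sum_i\frac{u_i^2}{z_i\tilde x_i}=\sum_iz_i\tilde x_i(e_i+a_i\cdot\Delta)^2=u\cdot e\le K|u|\sqrt{|B_-|}.
\end{equation}
Split $u=u'+u''$ according to whether $|u_i|\le1$ or not. Then $|u'|^2+|u''|_1\le KF$ and $|u''|_1\le2N$. As $Au''=-Au'$, part (b) gives $|u|^2\le K\ell NF/m$. With (\ref{F}),
\begin{equation}\label{upper}
|u|^2\le K\ell^2N^2|B_-|/m^2 .
\end{equation}
For small $\eta$, the right side vanishes if $\theta>1$, and is $o(N)$ if $\theta>2-2\gamma$. This proves the first part of (\ref{goal}). For $\theta<\theta_c$, letting $\eta\to0$ in (\ref{upper}) and using (\ref{diam}) gives $|z|^2\lesssim N^{1+\rho}$.

The matching lower bound has two cases. If $\theta<1-\gamma$, then $tt_*\to\sqrt{(1-\gamma)/\theta}>1$. Equation (\ref{mass}), applied to $z$, gives $\mu\ge\kappa/\ell$. So $|z|^2\ge N^2\mu^2/|T|\ge N^{2-\gamma-o(1)}$, as required.

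If $1-\gamma\le\theta<\theta_c$, then $1\le|B_+|\le m$ for small $\eta$. On $B_+$ one has $a_i\cdot\Delta\le1-y_i\le-\eta$. Summing over $B_+$ and using (b) gives $\eta|B_+|\le K|\Delta|\sqrt{m\ell|B_+|}$. Now restrict the second sum in (\ref{F}) to the bulk with $B_-$ removed. By (\ref{delete}), $F\ge\kappa N|\Delta|^2\ge\kappa N|B_+|/(m\ell)$. Hence
\[
|u|^2\ge\kappa\frac{N^2|B_+|^2}{m^2\ell^2|B_-|}=N^{3-2\gamma-\theta-O(\eta)+o(1)} .
\]
Letting $\eta\to0$ completes the proof of (\ref{goal}).

The strongest constraints are those with $\theta=0$, where $tt_*\to\infty$. By (\ref{mass}), the centroid puts mass $\mu\ge(1-o(1))t/t_*$ on its set $T$. Let $\mu'$ be the mass that $p^{ME}$ puts there. Since $\tau<1$, the set $B=\{i:g_i\ge t\}$ whp has at least $N\bar\Phi(t)/2\ge m\ell^3$ elements. Mixing the distribution (\ref{flat}) with $p^0$ gives a member of $\mathcal S$ whose entries are at most $2/|B|$. Its entropy is at most that of $p^{ME}$, so
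\[
\mu'\log\frac N{|T|}-\log2\le\sum_ip_i^{ME}\log(Np_i^{ME})\le\log\frac{2N}{|B|}\le\frac{t^2}2+K(1+t).
\]
As $\log(N/|T|)\ge(1-o(1))t_*^2/2$, this gives $\mu'\le(\tau+o(1))t/t_*$. Therefore $\mu-\mu'\ge1/\ell$, and
\[
|p^{ME}-p^c|^2\ge(\mu-\mu')^2/|T|\ge N^{-\gamma-o(1)} .
\]
Equation (\ref{diam}) supplies the matching upper bound. This is (\ref{main3}) with $\rho=1-\gamma$.

Finally, I show that $N\max_ip_i^{ME}\to\infty$ when $\theta=0$. Write $Np_i^{ME}=e^{\alpha+\nu\cdot\xi_i}$, and suppose that $A$ is typical and that these numbers are all at most a constant $L$. At least $N/(2L)$ of them are then at least $1/2$. By (a), one of those has $\nu\cdot\xi_i\le K|\nu|$, so that $\alpha\ge-\log2-K|\nu|$. By (c), $\max_i\nu\cdot\xi_i\ge u_0|\nu|$. Hence $e^\alpha\le L$ and $|\nu|\le K/\sqrt\ell$. It follows that $|Np^{ME}-e^\alpha\one|\le K\sqrt{N/\ell}$, and then $t=g\cdot p^{ME}\le K/\sqrt\ell$. This contradicts $\theta=0$, and the proof of Theorem 2 is complete.

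To summarize, under Gaussian constraints with $\gamma<1$ and $\tau<1$, the saddle point estimate attains the least possible error to within a factor tending to one. This remains true when a condensate on $O(\C\log N)$ states carries a finite share of the probability. Maximum entropy does equally well for $\theta>\theta_c$. For $\theta<\theta_c$ it misses the condensate, and its error is larger by the factor $N^{\rho+o(1)}$. I have not treated maximum entropy on the critical line itself, the regime $\gamma=1$, non-Gaussian constraints, or other measures of error.

In this model, the outcome can be read from the maximum entropy solution alone. For $\C\le N^{1/2+o(1)}$, that solution is asymptotically optimal if $N\max_ip_i^{ME}$ tends to a limit below $e$. If the limit exceeds $e$, it loses a power of $N$. The loss is recovered by maximizing $\sum_i\log p_i$ instead, a convex problem of the same size.

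\end{document}
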